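# How Many Examples per Task Does Meta-Learning Need? Minimax Bounds for Families of VC Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-learner observes $m$ examples from each of $N$ tasks and must then learn a new task from $n$ examples. General-purpose guarantees require $m$ to be large enough to learn a single task, that is, of order $d/\varepsilon$ or $d/\varepsilon^2$ for model classes of VC dimension $d$ and accuracy $\varepsilon$. This paper shows that $m$ can be of order $d$, independently of the accuracy. For arbitrary input distributions, $d+1$ examples per task are necessary and sufficient in noiseless environments, and we determine the minimax loss as a function of $N$, $m$ and $n$ up to universal constants. In environments with noise level $\eta$, the loss attainable from such small tasks has a sharp floor of order $\eta^{1/(d+1)}$. The floor disappears when the tasks share a known input distribution. Under arbitrary label noise, $2d$ examples per task then yield excess loss $\varepsilon$ with $n=O(d/\varepsilon^5)$, and $O(d\log(1/\varepsilon))$ examples per task yield $n=\tilde O(d/\varepsilon^4)$. The exponent four cannot be improved, even with infinitely many tasks. The number of tasks is exponential in $d$, and this is also shown to be necessary.

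## 1. Introduction

The amount of data needed to learn a task depends on the model class chosen beforehand. *Meta-learning* makes this choice, the *inductive bias*, on the basis of data from related tasks. Such tasks are often plentiful but small: a service may have millions of users, each of whom has labelled only a few items.

As an example, suppose that all tasks share an unknown feature map $\phi_u$ and that each task applies its own classifier to the features. The hyperparameter $u$ then selects a model class $\mathcal H_u$ of small VC dimension $d$, while the union of these classes may be very large. A learner that knew the right $u$ could solve a new task to accuracy $\varepsilon$ from about $d/\varepsilon$ noiseless examples, or $d/\varepsilon^2$ noisy ones.

We adopt Baxter's model [1], in which tasks are drawn independently from a *task environment*. Jose and Simeone [2] bounded the meta-generalization gap in this model by mutual information terms, with the aim of understanding how many tasks, and how many examples per task, are required. Their bounds assess a base-learner at the sample size of the meta-training tasks. In the worst case, a guarantee of this type cannot certify an excess loss below the single-task rate $\sqrt{d/m}$, however large $N$ is.

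In this paper, we separate the size $m$ of the meta-training tasks from the size $n$ of the new task. We ask whether tasks that are individually too small to be learned can supply an inductive bias that remains effective at high accuracy.

### 1.1. Main Contributions

The answer depends on whether the input distribution may vary freely across tasks. Let $K$ be the number of candidate classes and $\gamma=\ln K/(N+1)$.

- For *arbitrary input distributions*, Theorem 1 gives a meta-learner whose loss in noiseless environments is
$$O\left(\frac dn+\frac{\gamma+d\,\gamma^{1/(d+1)}}{m}\right)\qquad\text{for all } n\ge m\ge d+1. \tag{1}$$
Nothing is assumed about the classes except their VC dimension.

- Theorem 2 shows that either (1) is optimal up to a universal constant, or the meta-training data are useless in the worst case. For $d<m\le 2d$, the two theorems also determine the effect of noise: a noise level $\eta$ costs $\Theta(\eta^{1/(d+1)})$. The lower bound is stated for partial classes, and holds for ordinary classes with $d-1$ in place of $d$.

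- For a *common input distribution*, Theorem 3 removes this floor. Under arbitrary label noise, and for every even $m\geq2$, excess loss $O(\varepsilon)$ is attainable from sufficiently many tasks when
$$n\ \ge\ m\,(30/\varepsilon)^{2d/m}\,\varepsilon^{-4}. \tag{2}$$
The right-hand side does not depend on the number of candidate classes or on the complexity of their union.

- Theorem 4 shows that three features of this result are unavoidable: the exponent four, the exponential dependence of $n$ on $d/m$, and a number of tasks exponential in $d$.

### 1.2. Related Work

Guarantees for meta-learning have been obtained through covering numbers [1], Gaussian complexities [3], PAC-Bayesian arguments [4] and mutual information [2]. The closest works are those of Aliakbarpour *et al.* [5] and Alon *et al.* [6], who study distribution-free meta-learning from small tasks.

In the noiseless case, [5] shows that bounded $m$ suffices if every non-realizable sample contains a non-realizable subsample of bounded size. This Helly-type property holds for halfspaces, but does not follow from finite VC dimension. For finite families, [6] shows that a refinement of it characterizes when all empirical risk minimizing meta-learners succeed with bounded $m$. Theorem 1 dispenses with the property by producing a base-learner rather than selecting one class. In the noisy case, the guarantees of [5] use $m$ of order $d/\varepsilon^2$, and [6] leaves this case for future work.

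Small tasks have also been studied in more structured settings. Yang *et al.* [7] show that $d$ noiseless examples per task identify a prior over a *given* VC class under a fixed input distribution. Kong *et al.* [8] treat mixtures of linear regressions.

Our proofs build on the one-inclusion graph and shifting [9,10], partial concept classes [11], exponential weights, and Shamir's secret sharing [12]. Lemma 5 combines $L_p$ centroid bodies [13] with the principle that any bounded function has a simple approximation against a given family of tests [14]. The lower bounds use the duality between moment matching and polynomial approximation [15].

### 1.3. Notation

We write $[k]=\{1,\dots,k\}$, and $C,c>0$ for universal constants that may change between occurrences. The relation $\asymp$ means equality up to such constants. The function $\operatorname{clip}(t)$ is the point of $[-1,1]$ nearest to $t$. Mutual information is in nats. Measurability is assumed throughout.

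## 2. Problem Definition

### 2.1. Single-Task Learning

A task $\tau$ is a distribution $P_{Z|\tau}$ of examples $Z=(X,Y)\in\mathcal X\times\{\pm1\}$. A predictor $w:\mathcal X\to[-1,1]$ outputs $+1$ at $x$ with probability $(1+w(x))/2$. Its generalization loss is
$$L_g(w|\tau)=\tfrac12\,\mathbb E_{P_{Z|\tau}}[1-Yw(X)].$$

A *model class* is a nonempty set of functions $\mathcal X\to\{\pm1\}$. A *partial class* [11] may also use the value $\star$, meaning undefined, which always counts as an error. In both cases, the VC dimension is the largest number of points on which all patterns in $\{\pm1\}$ are realized.

### 2.2. Meta-Learning

Fix a family $\{\mathcal H_u\}_{u\in\mathcal U}$ of classes, each of VC dimension at most $d\ge1$. An environment is a distribution $P_T$ over tasks. The meta-training data $Z^m_{1:N}$ consist of $m$ independent examples from each of $N$ independent tasks.

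A *meta-learner* maps these data to a *base-learner*. The base-learner receives $n$ examples from a new task $T\sim P_T$ and outputs a predictor $W$. Both may be randomized. The *meta-generalization loss* and its benchmark are
$$\mathcal L_g=\mathbb E[L_g(W|T)],\qquad \mathcal L^*=\inf_{u\in\mathcal U}\mathbb E_{P_T}\Big[\inf_{h\in\mathcal H_u}L_g(h|T)\Big].$$
We call $\mathcal L^*$ the noise level, and $\mathcal L_g-\mathcal L^*$ the excess loss.

Given $N+1$ input sequences of length $m$, the *trace* of $u$ is the tuple $(A_1,\dots,A_{N+1})$, where $A_j$ is the set of restrictions of $\mathcal H_u$ to the $j$th sequence. Let $K$ be any upper bound on the number of distinct traces, uniformly over the sequences. For a finite family, one may take $K=|\mathcal U|$. As above, $\gamma=\ln K/(N+1)$.

## 3. Preliminaries

We first state a version of the one-inclusion bound [9,10] that adapts to a score on labelings.

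**Lemma 1.** *For $\varphi:\{\pm1\}^k\to\mathbb R$, let $v(y)$ be the VC dimension of $\{y':\varphi(y')\le\varphi(y)\}$. The edges of the cube can be oriented so that every vertex $y$ has out-degree at most $v(y)$.*

*Proof.* See Appendix A. ∎

The remaining tools are known.

**Lemma 2** (Sauer's lemma; Haussler [10]). *A class of VC dimension at most $d$ realizes at most $\sum_{i\le d}\binom ji$ sign patterns on $j$ points. If the class is not partial, then for every distribution and $\delta\in(0,1]$ it contains a $\delta$-cover, in probability of disagreement, of size at most $(30/\delta)^d$.*

**Lemma 3** (Decoupling estimate [16]). *If $h$ is uniform on $\{\pm1\}^R$ and $W$ is a random element of $[-1,1]^R$, then $\mathbb E[R^{-1}\sum_xW(x)h(x)]\le\sqrt{2I(W;h)/R}$.*

**Lemma 4** ([17]; [18, Theorem 9.22]).

*(a) If a polynomial $q$ of degree at most $m$ is bounded by one on $[-1,1]$, then $|q^{(j)}(0)|\le m^j$, and $|q^{(j)}|\le m^{2j}/(2j-1)!!$ on $[-1,1]$.*

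*(b) A function $p$ of Fourier degree at most $j$ on the uniform cube satisfies $\|p\|_2\le e^j\|p\|_1$.*

By applying linear functionals, part (a) extends to polynomials with coefficients in a normed space.

## 4. Minimax Bounds for Meta-Learning

We consider arbitrary input distributions in Section 4.1, and a common input distribution in Section 4.2.

### 4.1. Arbitrary Input Distributions

Partial classes are allowed in this subsection.

#### 4.1.1. Upper Bound

**Theorem 1.** *Let $n\ge m\ge d+1$. There is a meta-learner such that, in every environment,*
$$\mathcal L_g\le\frac d{n+1}+C\,\frac{\zeta+d\,\zeta^{1/(d+1)}}m,\qquad \zeta=\gamma+m\mathcal L^*. \tag{3}$$

*Proof.* See Appendix B. ∎

The meta-training data give direct evidence only about samples of size $m$. We therefore score a labeling of the new task by how well its $m$-point subsamples are explained by the classes that explained the earlier tasks. By exchangeability, the true labeling has expected score $O(\zeta)$.

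On the other hand, every class misses some pattern on every $d+1$ points. Hence the labelings of small score cannot shatter a large set, and Lemma 1 converts this fact into a predictor.

#### 4.1.2. Lower Bound

**Theorem 2.** *Let $K\ge2$, $n\ge m\ge d+1$ and $\eta\in[0,1]$. There is a family of at most $K$ partial classes of VC dimension at most $d$ such that every meta-learner has, in some environment with $\mathcal L^*\le\eta$,*
$$\mathcal L_g\ge c\min\left\{1,\ \eta+\frac dn+\min\left\{\frac{\ln K}n,\ \frac{\gamma+d\gamma^{1/(d+1)}}m+\frac{d^2}{m^2}\,\eta^{1/(d+1)}\right\}\right\}. \tag{4}$$
*If instead $m\le d$, the lower bound $c\min\{1,(d+\ln K)/n\}$ holds with $\mathcal L^*=0$ for every $N$. Both bounds also hold for ordinary classes of VC dimension at most $d+1$.*

*Proof.* See Appendix C. ∎

Let $\mathcal R(\eta)$ be the minimax loss over environments with $\mathcal L^*\le\eta$, for the worst family of at most $K$ partial classes of VC dimension at most $d$.

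**Corollary 1.** *For $K\geq2$ and $n\ge m\ge d+1$,*
$$\mathcal R(0)\asymp\min\left\{1,\ \frac dn+\min\left\{\frac{\ln K}n,\ \frac{\gamma+d\gamma^{1/(d+1)}}m\right\}\right\}.$$
*If also $m\le2d$, then*
$$\mathcal R(\eta)\asymp\min\left\{1,\ \eta+\frac dn+\min\left\{\frac{\ln K}n,\ (\gamma+\eta)^{1/(d+1)}\right\}\right\}.$$

*Proof.* Apply Theorem 1 with $N=0$ and $m=n$. Since $d\zeta^{1/(d+1)}\le d+\zeta$, a learner that ignores the meta-training data attains $C(\eta+(d+\ln K)/n)$. Take the better of this bound and (3), and compare with (4). For the second formula, use $m^{1/(d+1)}\le2$. ∎

### 4.2. Common Input Distribution

By Theorem 2, bounded $m$ cannot in general give a vanishing excess loss with $n$ independent of the family. The construction uses rare tasks whose inputs concentrate on a few points. We now exclude such tasks, while leaving the labels unrestricted.

#### 4.2.1. Upper Bound

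**Assumption 1.** *There are a known distribution $P$ on $\mathcal X$ and a known $\kappa\ge1$ such that $P_{X|\tau}\le\kappa P$ for every task. The classes are not partial, and their union has VC dimension at most $D$, where $1\leq D<\infty$.*

The case $\kappa=1$ is that of a common input distribution. We represent a task by the function
$$f_\tau(x)=\frac{dP_{X|\tau}}{dP}(x)\,\mathbb E[Y|X=x,\tau].$$
With inner products in $L^2(P)$, we have
$$L_g(w|\tau)=\tfrac12(1-\langle w,f_\tau\rangle),\qquad |f_\tau|\le\kappa,\qquad \|f_\tau\|_2^2\le\kappa.$$

Let $m$ be even. A distribution $Q$ over functions bounded by $\kappa$ defines the seminorm
$$\|v\|_Q=\big(\mathbb E_{f\sim Q}\langle v,f\rangle^m\big)^{1/m}.$$
When $Q$ is the law of $f_T$, the product $\prod_{j\le m}v(X_j)Y_j$ over one task is an unbiased estimate of $\|v\|_Q^m$. For $\lambda>0$, define
$$\mathcal S_\lambda(Q)=\Big\{\operatorname{clip}\big(\lambda\,\mathbb E_Q[\alpha(f)f]\big):\ \mathbb E_Q|\alpha(f)|^{m/(m-1)}\le1\Big\}.$$

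The next lemma shows that this class is easy to learn, and yet approximates *every* predictor in the seminorm.

**Lemma 5.** *Let $Q$ have finite support.*

*(a) For every $h:\mathcal X\to[-1,1]$, some $s\in\mathcal S_\lambda(Q)$ satisfies $\|h-s\|_Q\le1/(4\lambda)$.*

*(b) For any $x_1,\dots,x_n$ and independent uniform signs $\sigma_i$,*
$$\mathbb E\sup_{s\in\mathcal S_\lambda(Q)}\frac1n\sum_i\sigma_is(x_i)\le\lambda\kappa\sqrt{m/n}.$$

*Proof.* See Appendix D. ∎

An $m$th moment bound controls a maximum over $e^m$ functions at the cost of a constant factor. Thus $\mathcal S_\lambda(Q)$ competes with every class that has a cover of roughly that size, without identifying the best such class.

**Theorem 3.** *Let Assumption 1 hold, let $m\ge2$ be even, and let $\varepsilon\in(0,1)$. There is a meta-learner with $\mathcal L_g\le\mathcal L^*+5\varepsilon$ whenever*
$$n\ge\frac{m\kappa^2}{\varepsilon^4}\left(\frac{30\kappa}\varepsilon\right)^{2d/m},\qquad N\ge D\left(\frac{C\kappa}\varepsilon\right)^{5(m+d)}. \tag{5}$$

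*Proof.* See Appendix D. ∎

For $\kappa=1$, the choice $m=2d$ gives $n=O(d/\varepsilon^5)$. Choosing $m$ close to $d\ln(30/\varepsilon)$ gives $n=O(d\ln(30/\varepsilon)/\varepsilon^4)$. The meta-learner uses the family only through its union, so it competes simultaneously with all subclasses of the union of VC dimension at most $d$.

#### 4.2.2. Lower Bounds

**Theorem 4.** *Let $\varepsilon\in(0,1)$. In each of the following cases, there is a finite family of classes of VC dimension at most $d$ such that every meta-learner has excess loss at least $\varepsilon/9$ in some environment satisfying Assumption 1 with $\kappa=1$.*

*(a) The number of tasks is arbitrary, $m\le d/(16\varepsilon)$, $d\ge8\ln(64m^2/\varepsilon)$, and*
$$n\le c\,2^{d/(4m)}\left(\frac dm\right)^4\frac d{\varepsilon^4}.$$

*(b) The union has any prescribed VC dimension $D\ge\max\{d^22^{d/2},16n\varepsilon^2\}$, and*
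$$m\le\frac d{3\varepsilon^2},\qquad N\le\frac{2^{d/2}D}{32}.$$

*Proof.* See Appendix E. ∎

### 4.3. Discussion on Bounds

Suppose that $\varepsilon$ is small, $d\ge C\ln(1/\varepsilon)$, and $m$ is of order $d\ln(1/\varepsilon)$. Theorems 3 and 4(a) then identify $d/\varepsilon^4$, up to logarithmic factors, as the sample complexity of the new task. Knowing the best class would give $d/\varepsilon^2$. Small meta-training tasks therefore cost a factor of about $\varepsilon^{-2}$ on the new task, and additional tasks cannot remove it.

At a fixed small accuracy, Theorem 4(a) also shows that $n$ can be polynomial in $d$ only if $m=\Omega(d/\log d)$. Theorem 4(b) explains the classical requirement $m\approx d/\varepsilon^2$: going below it by a large constant factor already multiplies the necessary number of tasks by $2^{\Omega(d)}$.

## 5. Applications

### 5.1. Shared Features with Arbitrary Task-Specific Classifiers

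Let $\mathcal H_u=\{g\circ\phi_u:g\in\mathcal G\}$, where the feature map is described by $b$ bits and $\mathcal G$ has VC dimension $d$. For example, $\phi_u$ may be a quantized network and $\mathcal G$ a class of decision trees of bounded size.

In a noiseless environment, Theorem 1 gives loss $\varepsilon$ with
$$m=d+1,\qquad n=O(d/\varepsilon),\qquad N=b\,(C/\varepsilon)^{d+1}.$$
The new task thus needs no more examples, up to a constant, than it would in the worst case if the features were known.

### 5.2. Noisy Tasks with a Shared Linear Representation

Let $\phi_u$ range over linear maps $\mathbb R^p\to\mathbb R^q$, and let $\mathcal G$ be the halfspaces in $\mathbb R^q$. We may take $d=q+1$ and $D=p+1$. For noisy tasks, the guarantees in [5] use $\tilde O(q/\varepsilon^2)$ examples per task.

For any known common input distribution and arbitrary label noise, Theorem 3 gives excess loss $\varepsilon$ with
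$$m=2q+2,\qquad n=O(q/\varepsilon^5),\qquad N=(p+1)(C/\varepsilon)^{15(q+1)}.$$
Only the number of tasks depends on the ambient dimension.

## 6. Conclusions

A number of examples per task proportional to the VC dimension suffices to learn an inductive bias at every accuracy, provided that the environment is noiseless or its input distributions are dominated by a known one. Without either condition, small tasks leave a loss of order $\eta^{1/(d+1)}$.

Our meta-learners are not computationally efficient. It remains open to determine the exact dependence of the noisy bounds on $m$ when $m\gg d$, and the optimal exponent for $N$ in (5).

## Appendix A. Proof of Lemma 1

Assign each edge to the endpoint that it leaves. By Hall's theorem, it suffices to show that every vertex set $\mathcal A$ spans at most $\sum_{y\in\mathcal A}v(y)$ edges.

List $\mathcal A$ as $y_1,\dots,y_s$ in nondecreasing order of $\varphi$, and let $\mathcal A_i=\{y_1,\dots,y_i\}$. Identify vertices with subsets of $[k]$. The down-shift in coordinate $j$ replaces each set $B\ni j$ of a family by $B\setminus\{j\}$, unless the latter is already present. A shift preserves cardinality, does not decrease the number of edges, and creates no new shattered set [10]. It also preserves inclusion between families: on each pair $\{B,B\cup\{j\}\}$, it keeps the number of members and fills the lower position first.

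Apply the same shifts to all the $\mathcal A_i$ until none changes. The resulting families $\mathcal A_i'$ are nested and closed under taking subsets. Let $B_i$ be the unique member of $\mathcal A_i'\setminus\mathcal A_{i-1}'$. It is shattered by $\mathcal A_i'$, hence by $\mathcal A_i$, so $|B_i|\le v(y_i)$. Finally, $\mathcal A_s'$ spans exactly $\sum_i|B_i|$ edges, and $\mathcal A$ spans no more. ∎

## Appendix B. Proof of Theorem 1

Put $k=n+1$ and $r=d+1$. For a set of patterns $A$, let $\operatorname{dist}(A,y)$ be the least Hamming distance from $y$ to a member of $A$.

**The learner.** Draw $i$ uniformly from $\{0,\dots,N\}$. To predict at a test input, insert it at a uniformly random position among the $n$ inputs of the new task, obtaining $x_1,\dots,x_k$.

For each $m$-element set $I\subseteq[k]$, form the distinct traces $(A_1,\dots,A_N,A)$ on the $N$ meta-training input sequences and on $x_I$. Give each trace the weight
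$$\prod_{j\le i}8^{-\operatorname{dist}(A_j,y^{(j)})},$$
where $y^{(j)}$ lists the labels of the $j$th meta-training task. For $y\in\{\pm1\}^k$, let $q_I(y)$ be the weighted average of $8^{-\operatorname{dist}(A,y_I)}$ over the traces. With $I$ uniform, define
$$\varphi(y)=-\ln\mathbb E_I\,q_I(y).$$

Orient the cube using Lemma 1, by a rule that depends only on $\varphi$. The two completions of the $n$ known labels form an edge. Predict according to its head.

An error occurs exactly when this edge leaves the true labeling $Y$. The test position is uniform and independent of $(\varphi,Y)$, so
$$\mathcal L_g\le\mathbb E[v(Y)]/k. \tag{6}$$

**The score of the true labeling.** Fix $I$, and insert $(x_I,Y_I)$ after the first $i$ meta-training sets. For every $i$, this gives $N+1$ independent, identically distributed data sets. Let $V_j$ be the total weight of all traces after the first $j$ of these sets. Then $q_I(Y)=V_{i+1}/V_i$, and averaging over $i$ telescopes:
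$$\mathbb E[-\ln q_I(Y)]=\frac{\mathbb E\ln(V_0/V_{N+1})}{N+1}.$$

We have $V_0\le K$. For any $u$, the total $V_{N+1}$ is at least the weight of the trace of $u$. The expected distance for that trace on one data set is at most $m\,\mathbb E_{P_T}\inf_{h\in\mathcal H_u}L_g(h|T)$. Taking the infimum over $u$ and applying Jensen's inequality over $I$ gives
$$\mathbb E\,\varphi(Y)\le\gamma+m\mathcal L^*\ln8\le3\zeta. \tag{7}$$

**Sets shattered at a given score.** Let $a(j)$ be the largest value of $\mathbb E_z8^{-\operatorname{dist}(A,z)}$ over partial classes $A$ of VC dimension at most $d$ on $j$ coordinates, with $z$ uniform. We claim that
$$a(j)\le4^d(3/4)^j\quad\text{for all }j,\qquad a(j)\le1-2^{-r-1}\quad\text{for }j\ge r. \tag{8}$$

By Lemma 2, the fraction of patterns realized on $l$ coordinates is at most $\Pr[\mathrm{Bin}(l,1/2)\le d]\le4^d(5/8)^l$. Summing over the possible sets $E$ of mismatches gives
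$$a(j)\le\sum_{E\subseteq[j]}8^{-|E|}4^d(5/8)^{j-|E|}=4^d(3/4)^j.$$
For the second bound, any fixed $r$ coordinates have an unrealized pattern. Thus $\operatorname{dist}(A,z)\ge1$ with probability at least $2^{-r}$.

Now suppose that $\{y:\varphi(y)\le t\}$ shatters a set $S$ of size $v\ge r$. Put $J=|I\cap S|$ and $\omega=\mathbb EJ=vm/k$. Every pattern $z$ on $S$ has an extension $y$ with $\mathbb E_Iq_I(y)\ge e^{-t}$. Discarding coordinates outside $S$ only reduces distances, and the weights of the traces do not depend on $y$. Averaging over $z$ therefore gives
$$e^{-t}\le\mathbb E\,a(J). \tag{9}$$

*Case $\omega\ge12d$.* Sampling without replacement does not increase expectations of convex functions of the sum [19, Theorem 4]. Hence $\mathbb E(3/4)^J\le e^{-\omega/4}$. By (8) and (9),
$$t\ge\omega/4-d\ln4\ge\omega/8.$$

*Case $\omega<12d$.* For each $r$-element set $B\subseteq S$, we have $\Pr[B\subseteq I]=\binom mr/\binom kr\ge(m/(ek))^r$ and $\mathbb E[J\mid B\subseteq I]\le r+\omega$. Using $\binom Jr\le2^J$ and Jensen's inequality,
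$$\Pr[J\ge r]=\sum_B\Pr[B\subseteq I]\;\mathbb E\left[\binom Jr^{-1}\,\middle|\,B\subseteq I\right]\ge\Big(\frac{\omega}{er}\Big)^r2^{-r-\omega}.$$
By (8) and (9),
$$t\ge1-e^{-t}\ge2^{-r-1}\Pr[J\ge r]\ge\Big(\frac\omega{2^{14}er}\Big)^r.$$

Combining the two cases with the possibility $v\le d$ yields
$$\frac{v(y)}k\le\frac dk+\frac{8\varphi(y)+2^{14}er\,\varphi(y)^{1/r}}m.$$
Substitution into (6), together with (7) and concavity, proves (3). ∎

## Appendix C. Proof of Theorem 2

Up to a constant, it suffices to prove each term of (4) separately, truncated as in (4), and then to choose the family for the largest term.

A single input whose label is flipped with probability $\min\{\eta,1/2\}$ gives the term $\eta$. For the term $d/n$, take $d$ points, each of mass $1/(2\max\{n,d\})$, and put the remaining mass on a point with a fixed label. Label the $d$ points uniformly and independently for each task. Unseen points then contribute loss at least $\min\{1,d/n\}/8$.

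**The family.** Let $R=2n$. Identify the field $\mathbb F$ of order $2^{KR}$ with the set of $K\times R$ tables of signs, and fix distinct $a_1,\dots,a_R\in\mathbb F$. Let $\mathcal X=\{x_0\}\cup([R]\times\mathbb F)$.

For a polynomial $\tau$ over $\mathbb F$ of degree at most $d$, let $\Lambda_\tau$ be the table given by its coefficient of degree $d$. For $u\in[K]$, set
$$h_{u,\tau}(x_0)=+1,\qquad h_{u,\tau}(j,\tau(a_j))=\Lambda_\tau(u,j)\quad(j\in[R]),$$
and leave $h_{u,\tau}$ undefined elsewhere. Let $\mathcal H_u=\{h_{u,\tau}\}_\tau$.

Since $d+1$ values determine $\tau$, each class has VC dimension at most $d$. If undefined values are replaced by $+1$, the negative sets of distinct members share at most $d$ points. The resulting ordinary class has VC dimension at most $d+1$.

Let $\delta_0$ be the point mass at $(x_0,+1)$, and let $G_{u,\tau}$ be uniform on the other $R$ examples labelled by $h_{u,\tau}$. In environment $u$, the polynomial $\tau$ is uniform and the task is
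$$(1-\varepsilon)\delta_0+\varepsilon G_{u,\tau}. \tag{10}$$
This environment is noiseless. We draw $u$ uniformly.

Any $d$ values of $\tau$ are independent of $\Lambda_\tau$. Consequently,
$$\mathbb E_\tau\,G_{u,\tau}^{\otimes j}\ \text{ does not depend on }u\text{ for }j\le d. \tag{11}$$

**Noiseless terms.** Call an example other than $(x_0,+1)$ *informative* if it belongs to the new task's training set, or to a meta-training set containing more than $d$ such examples. Let $B$ count the informative examples. Then
$$\mathbb EB\le n\varepsilon+Nm\varepsilon\min\{1,(em\varepsilon/d)^d\},$$
and the second term can be omitted if $m\le d$. We claim that
$$\mathbb EB\le\tfrac14\ln K\quad\Longrightarrow\quad\mathbb E_u\mathcal L_g\ge\varepsilon/64. \tag{12}$$

Condition on which training examples equal $(x_0,+1)$ and on the column indices of the others. Reveal $\tau$ for the new task and for all tasks with informative examples. By (11), the remaining tasks carry no information about $u$. The posterior of $u$ is thus uniform on the rows that agree with all informative labels.

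Each incorrect row survives independently with probability at least $2^{-B}$. By Markov's inequality, $2^{-B}\ge K^{-1/2}$ with probability at least $1/2$. In that event, at least two rows survive with probability at least $1-(1-K^{-1/2})^{K-1}\ge1/2$.

With conditional probability at least $\varepsilon/2$, the test point uses a column unseen in the new task. The entries of that column are uniform and independent of the surviving set. If $s\ge2$ rows survive and a fraction $p$ of them are positive in this column, the error probability is at least $\mathbb E\,p(1-p)=(1-1/s)/4\ge1/8$. This proves (12).

The hypothesis of (12) holds for
$$\varepsilon=\min\left\{1,\ \frac{\ln K}{8n},\ \max\Big\{\frac\gamma{8m},\frac{d\gamma^{1/(d+1)}}{16m}\Big\}\right\}.$$
If $m\le d$, it holds for $\varepsilon=\min\{1,\ln K/(8n)\}$.

**The noise term.** We add rare tasks that cancel all dependence of the meta-training data on $u$. For a signed measure $\xi$, let $\Xi_j(\xi)$ be the coefficient of $t^j$ in $(\delta_0+t\xi)^{\otimes m}$. It is linear in $\xi^{\otimes j}$. A meta-training set from (10) has law
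$$\sum_{j=0}^m\varepsilon^j\,\mathbb E_\tau\,\Xi_j(G_{u,\tau}-\delta_0). \tag{13}$$
By (11), only the terms with $j>d$ depend on $u$.

By Lemma 4(a), extracting the $j$th coefficient from a polynomial of degree at most $m$ is a functional of norm at most $(2m)^{2j}/(2j)!\le(em/j)^{2j}$, for the supremum norm on $[0,1]$. Represent it by a signed measure $\alpha_j$ on $[0,1]$ of at most that total variation.

Draw $z_1,\dots,z_j$ independently from $G_{u,\tau}$. For nonempty $A\subseteq[j]$, let $\mu_A$ be the empirical distribution of $(z_i)_{i\in A}$. The polarization identity gives
$$\Xi_j(G_{u,\tau}-\delta_0)=\mathbb E_z\sum_{A\neq\emptyset}(-1)^{j-|A|}\frac{|A|^j}{j!}\int\big((1-t)\delta_0+t\mu_A\big)^{\otimes m}\alpha_j(dt).$$
Thus the terms $j>d$ of (13) sum to $\int\mu^{\otimes m}\rho_u(d\mu)$ for a signed measure $\rho_u$ on tasks. Its total mass is zero, because each of these terms has total mass zero.

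Let $\bar G_\tau$ have the same input law as $G_{u,\tau}$, with uniform labels. Then $G_{u,\tau}\le2\bar G_\tau$. Replacing $G_{u,\tau}$ by $2\bar G_\tau$ in the expectation over $z$, and taking absolute values of the weights, produces a measure $\nu\ge|\rho_u|$ that does not depend on $u$. Its mass is
$$\theta\le\sum_{j>d}\varepsilon^j\,2^j(2e)^j(em/j)^{2j}=\sum_{j>d}\big(4e^3\varepsilon m^2/j^2\big)^j.$$
For
$$\varepsilon=\min\Big\{\frac{\ln K}{8n},\ \frac{d^2\eta^{1/(d+1)}}{200m^2}\Big\},$$
we have $\theta\le\eta$.

Add the nonnegative measure $\nu-\rho_u$ to environment $u$, and divide by $1+\theta$. The new environment has $\mathcal L^*\le\eta$, and the law of its meta-training data does not depend on $u$. With probability $1/(1+\theta)\ge1/2$, independently of $u$, the new task has the form (10). The argument for (12), with informative examples from the new task only, gives loss at least $\varepsilon/128$. ∎

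## Appendix D. Proofs of Lemma 5 and Theorem 3

**Proof of Lemma 5.** The set
$$\mathcal B=\{\mathbb E_Q[\alpha(f)f]:\mathbb E_Q|\alpha(f)|^{m/(m-1)}\le1\}$$
is convex and compact. By Hölder duality, $\sup_{b\in\mathcal B}\langle v,b\rangle=\|v\|_Q$.

For (a), let $\psi$ be an antiderivative of $\operatorname{clip}$. Let $b$ maximize $\langle h,b\rangle-\mathbb E_P\psi(b(X))$ over $\lambda\mathcal B$, and put $s=\operatorname{clip}(b)$. First-order optimality gives $\langle h-s,b'-b\rangle\le0$ for every $b'\in\lambda\mathcal B$. Hence
$$\lambda\|h-s\|_Q\le\langle h-s,b\rangle\le1/4.$$
The last inequality holds pointwise. Indeed, $(h-s)b\le|b|-b^2\le1/4$ where $|b|\le1$, and $(h-s)b\le0$ elsewhere.

For (b), the contraction inequality [20, Lemma 26.9] removes the clipping. Hölder duality and Jensen's inequality bound the remaining expression by
$$\lambda\Big(\mathbb E_Q\mathbb E_\sigma\Big(\frac1n\sum_i\sigma_if(x_i)\Big)^m\Big)^{1/m}.$$
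This is at most $\lambda\kappa\sqrt{m/n}$ by Khintchine's inequality. ∎

**Proof of Theorem 3.** Let $\mathcal G$ be an $(\varepsilon/\kappa)$-cover of the union under $P$, with $|\mathcal G|\le(30\kappa/\varepsilon)^D$. Merge inputs on which all members of $\mathcal G$ agree, and discard cells of $P$-measure zero. The algorithm then operates on a finite domain, on which the density bound still holds.

Let $Q^*$ be the law of $f_T$ on this domain. Define
$$\mathcal M=\operatorname{conv}\{f^{\otimes m}:|f|\le\kappa\}\subset L^2(P^m),\qquad M^*=\mathbb E_{Q^*}f^{\otimes m}.$$
The set $\mathcal M$ is compact and convex, it contains $M^*$, and $\|M^*\|^2\le\kappa^m$. Every member of $\mathcal M$ equals $\mathbb E_Qf^{\otimes m}$ for a finitely supported $Q$. Set
$$\lambda=\frac1\varepsilon\Big(\frac{30\kappa}\varepsilon\Big)^{d/m},\qquad a=(8\lambda)^{-m},\qquad J=\lfloor\kappa^m/a^2\rfloor+1.$$

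*The meta-learner.* Start from $M=0$ and repeat the following steps at most $J$ times.

1. Write $M=\mathbb E_Qf^{\otimes m}$. For each $g\in\mathcal G$, obtain $s_g\in\mathcal S_\lambda(Q)$ from Lemma 5(a), and put $v_g=(g-s_g)/2$. Then $|v_g|\le1$ and $\langle M,v_g^{\otimes m}\rangle\le a$.
2. Estimate every $\langle M^*,v_g^{\otimes m}\rangle$ by averaging $\prod_{j\le m}v_g(X_j)Y_j$ over $N_0=\lceil2a^{-2}\ln(2J|\mathcal G|/\varepsilon)\rceil$ fresh tasks.
3. If all estimates are at most $3a$, stop. Otherwise, choose a $g$ with a larger estimate, and replace $M$ by the projection of $M+av_g^{\otimes m}$ onto $\mathcal M$.

The base-learner minimizes empirical loss over the last class $\mathcal S_\lambda(Q)$.

*Termination.* By Hoeffding's inequality, with probability at least $1-\varepsilon$ all estimates are accurate to within $a$. On this event, each update has $\langle M^*-M,v_g^{\otimes m}\rangle\ge a$. Since $\|v_g^{\otimes m}\|\le1$ and projection does not increase the distance to $M^*$, the update reduces $\|M^*-M\|^2$ by at least $a^2$.

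The algorithm therefore stops in step 3 within $J$ rounds. At that point,
$$\|g-s_g\|_{Q^*}\le2(4a)^{1/m}\le\frac1{2\lambda}\qquad\text{for all }g\in\mathcal G. \tag{14}$$
Because $a^{-1}\le(30\kappa/\varepsilon)^{m+d}$, it uses at most $JN_0\le D(C\kappa/\varepsilon)^{5(m+d)}$ tasks.

*Loss.* Fix $u$. Take an $(\varepsilon/\kappa)$-cover of $\mathcal H_u$, and replace each member by a nearest member of $\mathcal G$. This gives $\mathcal G_u\subseteq\mathcal G$ with $|\mathcal G_u|\le(30\kappa/\varepsilon)^d$. On every task, its best loss is at most that of $\mathcal H_u$ plus $2\varepsilon$. By (14),
$$\mathbb E_{Q^*}\max_{g\in\mathcal G_u}\langle g-s_g,f\rangle\le\Big(\sum_{g\in\mathcal G_u}\|g-s_g\|_{Q^*}^m\Big)^{1/m}\le\frac{|\mathcal G_u|^{1/m}}{2\lambda}\le\frac\varepsilon2.$$
Taking the infimum over $u$ gives
$$\mathbb E_{P_T}\min_{s\in\mathcal S_\lambda(Q)}L_g(s|T)\le\mathcal L^*+2\varepsilon+\varepsilon/4.$$

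By symmetrization and Lemma 5(b), empirical minimization adds at most $\lambda\kappa\sqrt{m/n}\le\varepsilon$ in expectation. The failure event adds at most $\varepsilon$. ∎

## Appendix E. Proof of Theorem 4

Let $P$ be uniform on $[R]$. Draw $L=2^d$ independent uniform vectors $h_1,\dots,h_L\in\{\pm1\}^R$. They form a class $\mathcal H$ of VC dimension at most $d$. A *signal task* has $f=\varepsilon h$, where $h=h_i$ for a uniform index $i$.

On a signal task, the class attains loss $(1-\varepsilon)/2$, while $W$ has loss $(1-\varepsilon\langle W,h\rangle)/2$. Thus, by Lemma 3, if $h$ is uniform on the cube,
$$I(W;h)\le R/8\quad\Longrightarrow\quad\text{the expected excess loss on the signal task is at least }\varepsilon/4. \tag{15}$$
Each example has relative entropy at most $\varepsilon^2$ from one with a uniform label. The new task's sample therefore carries at most $n\varepsilon^2$ nats about $h$.

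**Part (a).** Put
$$R_0=\frac{2^{d/(4m)}(d/40)^5}{e^2\varepsilon^2m^4},$$
and choose $c$ so that the hypothesis implies $n\le R_0/(16\varepsilon^2)$. If $R_0<1$, take $R=1$ and the single class $\{+1,-1\}$, and apply (15). Otherwise, take $R=\lfloor R_0\rfloor$, so that $n\varepsilon^2\le R/8$.

The probability of any sample of size $m$ is a polynomial of degree at most $m$ in $f$. We will add rare tasks so that the expectations of all such polynomials do not depend on the class.

Let $\pi$ be the law of $t\sigma$, where $t\in[-1,1]$ and $\sigma\in\{\pm1\}^R$ are independent and uniform. For a polynomial $p$ of degree at most $m$, define
$$\Phi(p)=\frac1L\sum_ip(\varepsilon h_i)-\mathbb E_\sigma p(\varepsilon\sigma),\qquad A=\max_{|t|\le1}\mathbb E_\sigma|p(t\sigma)|.$$
By Lemma 4(a), the function $t\mapsto\mathbb E_\sigma|p(t\sigma)|$ is $m^2A$-Lipschitz. It is at least $A/2$ on an interval of length $1/(2m^2)$, so $A\le8m^2\,\mathbb E_\pi|p|$.

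Write
$$p(t\sigma)=\sum_{0\le j\le k\le m}t^kp_{k,j}(\sigma),$$
where $p_{k,j}$ involves only Fourier characters of degree $j$. Multiplying the degree-$j$ part by $\rho^j$ is an $L^1$ contraction for $|\rho|\le1$, since it amounts to averaging over random sign flips. Hence $\|\sum t^k\rho^jp_{k,j}\|_1\le A$ on $[-1,1]^2$. Applying Lemma 4(a) in each variable, and then Lemma 4(b), gives
$$\|p_{k,j}\|_2\le e^j\,\frac{m^k}{k!}\,\frac{m^j}{j!}\,A.$$

Let $b_j^2=\sum_{|S|=j}\big(L^{-1}\sum_i\prod_{x\in S}h_i(x)\big)^2$. By Cauchy–Schwarz, $|L^{-1}\sum_ip_{k,j}(h_i)|\le b_j\|p_{k,j}\|_2$. The terms with $j=0$ cancel in $\Phi$. Summing over $k\ge j$ therefore gives
$$|\Phi(p)|\le\Theta\,\mathbb E_\pi|p|,\qquad\Theta=8m^2e^{\varepsilon m}\sum_{j=1}^m\frac{(e\varepsilon m^2)^j}{(j!)^2}\,b_j. \tag{16}$$

For $j\ge1$ we have $\mathbb Eb_j^2=\binom Rj/L\le2^{-d}R^j/j!$. Moreover, $e\varepsilon m^2\sqrt R\le2^{d/(8m)}(d/40)^{5/2}$ and $\varepsilon m\le d/16$. Thus
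$$\mathbb E\Theta\le8m^2e^{d/16}\,2^{-d/2}\,2^{d/8}\Big(\sum_{j\ge0}\frac{(d/40)^j}{j!}\Big)^{5/2}\le8m^2e^{-d/8}\le\frac\varepsilon8.$$

Fix a realization with $\Theta\le\theta:=\varepsilon/8$. Our family consists of its coordinatewise sign changes
$$\mathcal H_u=\{uh_1,\dots,uh_L\},\qquad u\in\{\pm1\}^R.$$
Sign changes preserve every $b_j$, so (16) holds for the functional $\Phi_u$ of each class. By the Hahn–Banach theorem, there is a function $w_u$ with $|w_u|\le\theta$ and $\Phi_u(p)=\mathbb E_\pi[w_up]$ for all $p$ of degree at most $m$. Taking $p=1$ shows that $\mathbb E_\pi w_u=0$.

Form environment $u$ by adding the nonnegative measure $(\theta-w_u)\pi$ to the law of the signal tasks of $\mathcal H_u$, and dividing by $1+\theta$. In this environment, $p$ has expectation
$$\frac{\mathbb E_\sigma p(\varepsilon\sigma)+\theta\,\mathbb E_\pi p}{1+\theta},$$
which does not depend on $u$.

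Draw $u$ uniformly. The meta-training data are then independent of $u$. On a new signal task, $h=uh_i$ is uniform and independent of those data, so (15) applies. On the other tasks, the excess loss is at least $-1$. The average excess loss is therefore at least
$$\frac{\varepsilon/4-\theta}{1+\theta}\ge\frac\varepsilon9.$$

**Part (b).** Let $R=D$, and let the family consist of all classes of at most $L$ vectors. Draw $\mathcal H$ as at the start of this appendix, and use only its signal tasks.

Let $\chi^2$ be the chi-squared divergence of the law of one meta-training set, given $\mathcal H$, from the law with uniform labels. Then
$$1+\chi^2=\frac1{L^2}\sum_{i,i'}\big(1+\varepsilon^2\langle h_i,h_{i'}\rangle\big)^m.$$
Separating the diagonal terms, and using $\varepsilon^2m\le d/3$ and $R\ge d^22^{d/2}$, gives
$$\mathbb E\chi^2\le2^{-d}e^{d/3}+e^{d^2/(18R)}-1\le2^{1-d/2}.$$
Consequently, $I(h;Z^m_{1:N})\le N\,\mathbb E\chi^2\le R/16$.

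The new sample and the meta-training data are conditionally independent given $h$. Hence $I(W;h)\le R/16+n\varepsilon^2\le R/8$, and (15) completes the proof. ∎

## References

1. J. Baxter. A model of inductive bias learning. *JAIR*, 2000.
2. S. T. Jose and O. Simeone. Information-theoretic generalization bounds for meta-learning and applications. *Entropy*, 2021; arXiv:2005.04372.
3. A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.
4. A. Pentina and C. Lampert. A PAC-Bayesian bound for lifelong learning. *ICML*, 2014.
5. M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024; arXiv:2312.13978.
6. Y. Alon, S. Hanneke, S. Moran and U. Shalit. On the ERM principle in meta-learning. arXiv:2411.17898, 2024.
7. L. Yang, S. Hanneke and J. Carbonell. A theory of transfer learning with applications to active learning. *Machine Learning*, 2013.
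8. W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.
9. D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
10. D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
11. N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
12. A. Shamir. How to share a secret. *Communications of the ACM*, 1979.
13. E. Lutwak and G. Zhang. Blaschke–Santaló inequalities. *J. Differential Geometry*, 1997.
14. L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
15. O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
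16. A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
17. T. J. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.
18. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
19. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
20. S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
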